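# THE SHARP RELAXATION GAP OF DISCRETE CONSTRAINED MULTICHANNEL TV-L1 IMAGE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Shi and Tai showed that the convex TV-L1 model loses nothing when its solution is required to use only the gray values of the input. We determine how much can be lost when gray values are replaced by colors. On a rectangle, with their model applied to each channel, the palette constrained optimum is at most $2.6494\ldots$ times the convex optimum. No smaller constant is valid for all numbers of channels and colors, even if every channel is binary. For the model that couples channels by the maximum norm, the sharp constant is $3.1849\ldots$. Both constants have closed forms, and sampling the input on a random honeycomb achieves them. The lower bounds rest on a honeycomb inequality for interface length plus distance to cell centers, which we prove without restricting the number, areas or convexity of the cells.

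**Key words.** convex relaxation, total-variation regularization, color images, integrality gap, honeycomb inequality

**AMS subject classifications.** 49Q20, 52C20, 68U10, 90C25

## 1. Introduction.

Convex models for image processing are especially useful when they also solve a discrete problem. A basic example is the TV-L1 model

$$\min_u\ \alpha\int_\Omega|f-u|\,dx+\int_\Omega|Du|. \tag{1.1}$$

Chan, Esedoglu and Nikolova [6, 7] proved that binary data admit a binary minimizer. Yuan, Shi and Tai [20] treated data with values in any finite set $F=\{f_1,\dots,f_n\}\subset\mathbb R$: thresholding a minimizer of (1.1) gives a minimizer with values in $F$. See [9] for a related result on graphs.

We ask how far this statement extends to palettes $F\subset\mathbb R^d$. If $F$ is a product set, one can apply [20] to each channel. Otherwise, separate thresholding can create colors outside $F$, and exactness is lost. What remains is to find the worst ratio between the constrained optimum and the convex optimum. We call it the *relaxation gap*.

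**Previous Works and Motivations.** On a graph, the constrained problem is an instance of metric labeling [14] and of 0-extension. The metric relaxation of 0-extension with $n$ labels has gap $O(\log n/\log\log n)$ [11], and its gap is unbounded [5, 19]. A lower bound $\Omega(\log^{1-\varepsilon}n)$ holds even for a stronger relaxation [8].

The closest result to ours is that of Calinescu, Karloff and Rabani [5], who bound the gap on planar graphs by a constant. It applies to a four-neighbor pixel grid if each pixel is given its own terminal, but it does not identify the best constant. In the continuous setting, Lellmann, Lenzen and Schnörr [17] bound the loss of a different, lifted relaxation by a factor depending on the label distances. We know of no earlier determination of the gap for multichannel TV-L1. Our upper bound uses the familiar idea of random partitions [5, 16]. Most of the work goes into showing that it cannot be improved.

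That task leads to a partition problem. Hexagons minimize the mean distance to a given density of centers [12, 18], and they minimize perimeter among cells of equal area [13]. We must minimize the sum of the two costs with free areas, which does not follow by adding these theorems. Bourne, Peletier and Theil [2] allow free areas, but use a quadratic transport cost and replace perimeter by the square root of area. The general results of [4] concern convex cells. From this literature we take the use of Euler's formula to balance cells against edges. Our boundary weights are in the spirit of paired calibrations [15].

**Contributions.** Let

$$h=\frac{4+3\ln3}{6\sqrt3}=0.70204\ldots,\qquad K(\beta)=1+\beta+\sqrt{(1-\beta)^2+2h\beta}. \tag{1.2}$$

Our results for image approximation on a rectangle are the following.

1. The relaxation gap is at most $K(\beta)$, where $\beta$ is an explicit constant of the channel coupling. The bound does not depend on the palette, the rectangle or $\alpha$ (Prop. 3.1).
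2. We prove an asymptotically sharp honeycomb inequality for arbitrary finite partitions of finite perimeter (Prop. 4.4).
3. Taken over all numbers of channels, all palettes and all $\alpha$, the gap is exactly $K(2/\pi)=2.6494\ldots$ for the channelwise model and exactly $K(1)=3.1849\ldots$ for the maximum model. The first value is unchanged if all channels are binary (Thm. 5.2).

The examples use a growing number of channels. We do not claim sharpness for a fixed $d$, or for the Euclidean coupling.

## 2. Multichannel Models.

Throughout, $\Omega\subset\mathbb R^2$ is an open rectangle with area $|\Omega|$ and perimeter $|\partial\Omega|$. We write $e_\theta=(\cos\theta,\sin\theta)$ and use standard facts on BV functions from [1].

### 2.1. Convex Model.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a norm $\Phi$ on $d\times2$ matrices such that $\Phi(b\otimes\nu)=\|b\|\,|\nu|$. Given $\alpha>0$, a finite set $F\subset\mathbb R^d$ and a Borel image $f:\overline\Omega\to F$, put

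$$P(u)=\alpha\int_\Omega\|f-u\|\,dx+\int_\Omega\Phi(Du),\qquad P_*=\inf_{u\in BV(\Omega;\mathbb R^d)}P(u). \tag{2.1}$$

The coupling constant is

$$\beta=\max_{A\ne0}\ \frac1{\Phi(A)}\cdot\frac1{2\pi}\int_0^{2\pi}\|Ae_\theta\|\,d\theta. \tag{2.2}$$

Three standard choices [10] are listed below, where $A_k$ is the $k$-th row of $A$.

| Model | Color norm | $\Phi(A)$ | $\beta$ |
|---|---|---|---|
| channelwise | $\ell^1$ | $\sum_k\lvert A_k\rvert$ | $=2/\pi$ |
| Euclidean | $\ell^2$ | $(\sum_k\lvert A_k\rvert^2)^{1/2}$ | $\le1/\sqrt2$ |
| maximum | $\ell^\infty$ | $\max_k\lvert A_k\rvert$ | $\le1$ |

The channelwise energy is the sum of $d$ copies of (1.1).

### 2.2. Discrete Constrained Model.

The constrained optimum is

$$P_F=\inf_{v\in BV(\Omega;F)}P(v). \tag{2.3}$$

For such $v$, the regularizer equals $\int_{J_v}\|v^+-v^-\|\,ds$, where $J_v$ is the jump set and $ds$ is length. The gap of a family of instances is the least constant $K$ with $P_F\le KP_*$ throughout the family.

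### 2.3. Facts on the Constants.

Define

$$\lambda(z)=\frac23\int_0^1\sqrt{1+(z^2-1)s^2}\,ds,\qquad z\ge1. \tag{2.4}$$

Then $\lambda(\sec\vartheta)$ is the mean of $|x|$ over the triangle with vertices $0$ and $(1,\pm\tan\vartheta)$. Integration gives $\lambda(2/\sqrt3)=h$. Thus $h$ is the mean distance to the center in a regular hexagon of inradius 1.

Since $(K(\beta)-2)(K(\beta)-2\beta)=2h\beta$, the number $s_\beta=2/(K(\beta)-2)$ satisfies

$$K(\beta)=2+\frac2{s_\beta}=\beta(2+hs_\beta). \tag{2.5}$$

Hence $K(\beta)=\min_{s>0}\max\{2+2/s,\ \beta(2+hs)\}$, which is increasing in $\beta$.

## 3. Honeycomb Sampling Algorithm.

The following scheme produces an image with values in $F$. It does not need a solution of the convex problem.

**Algorithm 1.**

- Extend $f$ to the plane by repeated even reflection in the sides of $\Omega$.
- Take a regular hexagonal tiling of inradius $s=s_\beta/\alpha$. Rotate it uniformly at random, and translate it uniformly modulo its lattice.
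- On each hexagon, let $v$ equal the value of $f$ at the center. Restrict $v$ to $\Omega$.

**Proposition 3.1.** *For every model of Section 2, Algorithm 1 satisfies $\mathbb E\,P(v)\le K(\beta)P_*$. In particular, $P_F\le K(\beta)P_*$.*

*Proof.* Fix $u\in BV(\Omega;\mathbb R^d)$ and put $E=\int_\Omega\|f-u\|\,dx$ and $V=\int_\Omega\Phi(Du)$. Extend $u$ by reflection too. Both images then live on a torus $\mathbb T$ made of four copies of $\Omega$, and $Du$ gives no mass to the reflection lines.

Let $\{Z_1,Z_2\}$ be a bounded random pair of vectors whose law is invariant under rotations and reflections. We claim that

$$\mathbb E\int_\Omega\|f(x+Z_1)-f(x+Z_2)\|\,dx\le2E+\beta V\,\mathbb E|Z_1-Z_2|. \tag{3.1}$$

By reflection invariance, the left side is one quarter of the same expression over $\mathbb T$. On $\mathbb T$, replacing both occurrences of $f$ by $u$ costs at most $8E$. Also,

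$$\int_{\mathbb T}\|u(x+z)-u(x)\|\,dx\le\int_{\mathbb T}\|Du\,z\|.$$

Averaging over the direction of $z=Z_1-Z_2$ and using (2.2) gives (3.1).

The vector from a fixed point to the center of its hexagon has an invariant law, independent of the point, with mean length $hs$. So the expected data term is at most $\alpha(2E+\beta hsV)$.

The tiling has edge length $1/s$ per unit area. By Fubini's theorem, the expected regularizer is $1/s$ times the left side of (3.1), where now $Z_1,Z_2$ lead from a uniform point of an edge to the two adjacent centers. Here $|Z_1-Z_2|=2s$. Adding the two estimates and using (2.5), we get

$$\mathbb E\,P(v)\le\Big(2+\frac2{\alpha s}\Big)\alpha E+\beta(2+h\alpha s)V=K(\beta)P(u).\qquad\square$$

## 4. A Honeycomb Inequality.

Let $T\in BV(\Omega;\mathbb R^2)$ take finitely many values. We regard $T(x)$ as the center assigned to $x$, and set

$$M(T)=\int_\Omega|x-T(x)|\,dx,\qquad L(T)=\text{length of }J_T.$$

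For the honeycomb of inradius 1, $M+hL$ equals $2h$ per unit area. We show that no partition does better, up to a boundary term.

The proof puts a weight on the boundary of each cell. Some cells are *marked*, and each of these has a surplus of at least $2\pi a$, for a constant $a$ defined below. Each adjacent pair of marked cells uses at most $2\pi a/3$ of surplus. Planarity then balances the two.

### 4.1. Boundary Weights.

Put

$$a=\frac{4-3\ln3}{9\sqrt3}=0.04517\ldots,\qquad W(\rho)=\Big(h\rho^2-\frac{\rho^3}3\Big)_+,\qquad g(\rho)=\frac{W(\rho)+a}{\rho}.$$

The value of $a$ is chosen so that $g(2/\sqrt3)=h/\sqrt3$. Let $\rho_1$ be the largest root of $h\rho^2-2\rho^3/3=a$, so that $g'(\rho_1)=0$. We use the constants

$$\rho_1=0.98293\ldots,\qquad p=3h-2\rho_1=0.14026\ldots,$$
$$\sigma=g(\rho_1)=0.41396\ldots,\qquad \tau=h-\sigma=0.28807\ldots.$$

Factoring a cubic with a double root gives

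$$\sigma-g(\rho)=\frac{(\rho-\rho_1)^2(\rho-p)}{3\rho},\qquad0<\rho\le3h. \tag{4.1}$$

Let $\hat g=\sigma$ on $(0,\rho_1]$ and $\hat g=g$ on $[\rho_1,\infty)$. Then $\hat g$ is positive and nonincreasing, $\hat g\ge g$ on $[1/4,\infty)$, and $\hat g(\rho)>\tau$ implies $\rho<3h$.

A *cell* is a bounded connected open polygonal set $C$, possibly with holes, together with an arbitrary center $c\in\mathbb R^2$. Write $\rho=|x-c|$ and $e=(x-c)/\rho$, and let $\nu$ be the outer normal. On $\partial C$ we use the signed angle element $d\varphi=(e\cdot\nu)\,ds/\rho$, so that $ds^2=d\rho^2+\rho^2d\varphi^2$. Vertices are ignored.

A point $x\in\partial C$ is *$t$-exposed* if $\rho>t$, $e\cdot\nu>0$, and the segment $[c+te,x)$ lies in $C$. The *plain weight* on $\partial C$ is $\psi\equiv\tau$. The *marked weight of radius $t$* is

$$\psi=\begin{cases}\max\{\tau,\ \hat g(\rho)\,e\cdot\nu\}&\text{at $t$-exposed points},\\ \tau&\text{elsewhere}.\end{cases}$$

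In both cases $\tau\le\psi\le\sigma$. Define

$$H(\psi)=\int_{\partial C}(\psi\,ds-W\,d\varphi).$$

Since $W'(\rho)/\rho\ge2h-\rho$, the divergence theorem gives

$$H(\psi)\le\int_{\partial C}\psi\,ds+\int_C(\rho-2h)\,dx. \tag{4.2}$$

### 4.2. Estimate for One Cell.

**Proposition 4.1.** *For every cell, either $H(\tau)\ge0$, or some marked weight satisfies $H(\psi)\ge2\pi a$.*

*Proof.* Let $\Theta(t)$ be the angular measure of $C\cap\{\rho=t\}$, and put $\Theta=\Theta(1/4)$. Counting exits and entries along rays from $c$ gives

$$\int_{\partial C\cap\{\rho>t\}}d\varphi=\int_{\{t\text{-exposed points}\}}d\varphi=\Theta(t). \tag{4.3}$$

*Step 1: the boundary near the center.* With $\kappa=0.0315$, we claim that

$$I:=\int_{\partial C\cap\{\rho\le1/4\}}(\tau\,ds-W\,d\varphi)\ge\kappa\min\{\Theta,2\pi-\Theta\}. \tag{4.4}$$

On $[0,1/4]$ we have

$$\tau-\frac W\rho=\tau-h\rho+\frac{\rho^2}3\ \ge\ 0.28-0.6\rho\ \ge\ \frac{\kappa}{2(\rho^2+1/16)}.$$

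The first inequality uses $\rho^2/3\ge0.1\rho-0.0075$. The second holds because the cubic $(0.28-0.6\rho)(\rho^2+1/16)$ has minimum $0.0159\ldots>\kappa/2$ on this interval.

The last expression is the length density of a hemisphere of radius $\kappa$ in stereographic coordinates, with equator $\rho=1/4$. The part of $\partial C$ in the disc contains paths, with no common segment, that pair the points of the equator where the indicator of $C$ changes. Each path is at least as long, on the hemisphere, as the shorter equatorial arc between its ends. Modulo 2, these arcs add up to the trace of $C$ on the equator or to its complement. This proves (4.4).

*Step 2: the remaining boundary.* The function $W-\tau\rho$ vanishes at 0, decreases until $\rho=0.249\ldots$, increases until $\rho=1.154\ldots$, and then decreases. Evaluating it gives these bounds.

| Range of $\rho$ | $[0,0.5]$ | $[0,0.6]$ | $[0,0.7]$ | $[0,\infty)$ |
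|---|---|---|---|---|
| Upper bound $\mu$ for $W-\tau\rho$ | $0$ | $0.008$ | $0.03$ | $\mu_0:=0.091$ |

Also $W+\tau\rho\ge0.11$ for $\rho\ge1/4$. So for each column, $|W-\mu|\le\tau\rho$ on the part of its range with $\rho\ge1/4$. There the Cauchy–Schwarz inequality yields

$$\tau\,ds-W\,d\varphi\ge-\mu\,d\varphi+\omega_\mu\,|d\rho|,\qquad\omega_\mu=\sqrt{\tau^2-(W-\mu)^2/\rho^2}. \tag{4.5}$$

As $(W-\mu)/\rho$ increases on $(0,1]$, the following bounds need only be checked at the endpoints:

$$\begin{gathered}\omega_{0.008}\ge0.13\ \text{ on }[0.25,0.5],\\ \omega_{\mu_0}\ge0.19\ \text{ on }[0.25,0.7],\qquad\omega_{\mu_0}\ge0.24\ \text{ on }[0.3,0.6].\end{gathered} \tag{4.6}$$

For a marked weight of radius $t\ge1/4$, the inequality $\hat g\ge g$ gives

$$\psi\,ds-W\,d\varphi\ge a\,d\varphi\quad\text{at exposed points}. \tag{4.7}$$

*Step 3: cells containing a circle.* Suppose $\Theta(t)=2\pi$ for some $t\ge1/4$, and use the marked weight of radius $t$. By (4.3), the nonexposed points with $\rho>1/4$ have total angle $\Theta-2\pi$. Thus (4.4), (4.5) and (4.7) give

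$$H(\psi)\ge I+2\pi a+\mu_0(2\pi-\Theta)\ge2\pi a.$$

*Step 4: all other cells.* If $\Theta=0$, then (4.3)–(4.5) give $H(\tau)\ge0$. Otherwise let $R=\sup_C\rho>1/4$. Since $C$ is connected and Step 3 does not apply, every circle about $c$ with radius in $(1/4,R)$ meets $\partial C$ at least twice. For each column of the table whose range contains $R$, we obtain

$$H(\tau)\ge\kappa\min\{\Theta,2\pi-\Theta\}-\mu\Theta+2\int_{1/4}^R\omega_\mu\,d\rho.$$

This is nonnegative in the following cases.

- If $R\le0.5$, take $\mu=0$.
- If $0.5<R\le0.6$, take $\mu=0.008$. The last term is at least $0.065>2\pi\mu$.
- If $\Theta\le\pi$ and $R\le0.7$, take $\mu=0.03<\kappa$.
- If $\Theta\le\pi$ and $R>0.7$, take $\mu=\mu_0$. The last term is at least $0.201$, while $(\mu_0-\kappa)\pi<0.187$.

There remains the case $\Theta>\pi$, $R>0.6$. Use the marked weight of radius $1/4$. On $[0.25,0.6]$ we have $\hat g=\sigma$ and $\sigma\ge g\ge\rho/2+a/\rho>0.3>\tau$. At exposed points in this range, put $z=\rho\,d\varphi/|d\rho|$. Then

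$$\psi\,ds-(W+a)\,d\varphi=\big(\max\{\tau\sqrt{1+z^2},\sigma z\}-gz\big)|d\rho|\ge z_0(\sigma-g)\,|d\rho|,$$

where $z_0=\tau/\sqrt{\sigma^2-\tau^2}=0.969\ldots$. Indeed, the bracket decreases for $z\le z_0$ and increases afterwards.

At nonexposed points with $\rho>1/4$, use (4.5) with $\mu_0$. Their total angle is zero by (4.3), and $\omega_{\mu_0}\ge0.19>z_0(\sigma-g)$ on $[0.25,0.6]$. Hence

$$H(\psi)\ge\kappa(2\pi-\Theta)+a\Theta+2z_0\int_{0.25}^{0.6}(\sigma-g)\,d\rho.$$

The integral equals $\big[\sigma\rho-h\rho^2/2+\rho^3/9-a\ln\rho\big]_{0.25}^{0.6}=0.0231\ldots$, so the last term exceeds $0.044$. The first two terms sum to at least $2\pi a-(a-\kappa)\pi>2\pi a-0.043$. $\square$

### 4.3. Estimates for Two Cells.

For $D>0$ define

$$U_D(y)=\left(\frac{2D\,\hat g\big(\sqrt{D^2+y^2}\big)}{\sqrt{D^2+y^2}}-h\right)_+.$$

This is the excess of two marked weights over $h$ at exposed points on the bisector of two centers at distance $2D$. We first bound its integral, and then show that no other interface has a larger total excess.

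**Proposition 4.2.** *For all $D>0$, $\ B(D):=\int_{\mathbb R}U_D\,dy\le2\pi a/3$.*

*Proof.* We may assume $2\hat g(D)>h$. Then $U_D(y)>0$ exactly when $|y|<D\tan\vartheta(D)$, where $z(D)=\sec\vartheta(D)$ solves $hz=2\hat g(Dz)$. In particular, $z(D)\le2\sigma/h<1.18$ and $z(1)=2/\sqrt3$.

Put $k(\rho)=\rho\hat g(\rho)$. Substituting $y=D\tan\varphi$ gives

$$B(D)=\max_{0\le\vartheta<\pi/2}Q(D,\vartheta),\qquad Q(D,\vartheta)=4\int_0^\vartheta k(D\sec\varphi)\,d\varphi-2hD\tan\vartheta,$$

with the maximum at $\vartheta(D)$. For $D\ge\rho_1$ and $D\sec\vartheta<3h$, (2.4) gives

$$Q=4a\vartheta+2\tan\vartheta\,\big(2hD^2-\lambda(\sec\vartheta)D^3-hD\big),$$

$$\partial_DQ=6D^2\tan\vartheta\,\big(q(D)-\lambda(\sec\vartheta)\big),\qquad q(D)=\frac{h(4D-1)}{3D^2}. \tag{4.8}$$

Thus $B(1)=2\pi a/3$. From (2.4) we also have $\lambda\ge2/3$, and $0\le\lambda'(z)\le2z/9<0.263$ for $z\le1.18$.

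Suppose $D\ge\rho_1$. Since $\partial_\vartheta Q=0$ at $\vartheta(D)$, the derivative $B'(D)$ has the sign of $q(D)-\lambda(z(D))$. This difference vanishes at $D=1$. It is negative for $D\ge1.1$, where $q<0.66$.

On $[\rho_1,1.1]$ we have $q'<-0.42$ and $\rho_1\le Dz<1.3$, so that $-0.2<g'(Dz)\le0$. Differentiating $hz=2g(Dz)$ gives $|z'|\le0.4z/h<0.68$. The difference therefore has derivative less than $-0.42+0.263\cdot0.68<0$ on this interval. It follows that $B(D)\le B(1)$ for all $D\ge\rho_1$.

Now suppose $D<\rho_1$ and fix $\vartheta=\vartheta(D)$. The function $k$ is $C^1$ and concave on $(0,3h)$, so $Q(\cdot,\vartheta)$ is concave on $(0,\rho_1]$. Its derivative at $\rho_1$ is positive by (4.8), because

$$q(\rho_1)>0.710,\qquad\lambda(\sec\vartheta)\le h+0.263\,(1.18-2/\sqrt3)<0.709.$$

Therefore $B(D)\le Q(\rho_1,\vartheta)\le B(\rho_1)\le B(1)$. $\square$

**Proposition 4.3.** *If disjoint cells $C,C'$ carry marked weights $\psi,\psi'$, then*

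$$\int_{\partial C\cap\partial C'}(\psi+\psi'-h)_+\,ds\le\frac{2\pi a}3.$$

*Proof.* Primes refer to $C'$, whose outer normal on the common boundary is $-\nu$. Let $\Gamma$ be the set where $\psi+\psi'>h$, and assume it is nonempty. Since $h=\sigma+\tau$, both weights exceed $\tau$ on $\Gamma$. So each $x\in\Gamma$ is exposed for both cells, $\rho,\rho'<3h$, and

$$\psi+\psi'=w\cdot\nu,\qquad w=Ge-G'e',\qquad G=\hat g(\rho),\quad G'=\hat g(\rho').$$

In particular $G+G'\ge|w|>h$. As $G^2+G'^2\le2\sigma^2<h^2$, we have $e\cdot e'<0$. That is, the angle $cxc'$ exceeds $\pi/2$. Choose coordinates with $c=(-D,0)$, $c'=(D,0)$, $D>0$, and let $y$ be the second coordinate of $x$.

*Step 1: a pointwise bound.* We show that on $\Gamma$

$$\psi+\psi'-h\le U_D(y)\,|\nu_1|. \tag{4.9}$$

By symmetry let $y\ge0$. Write the angles of the triangle $cxc'$ at $c$ and $c'$ as $\gamma+\delta$ and $\gamma-\delta$. Then $|\delta|\le\gamma<\pi/4$. In complex notation, and by the law of sines,

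$$w=\exp(i\delta)\big((G+G')\cos\gamma+i(G-G')\sin\gamma\big),\qquad\bar\rho:=\frac{\rho+\rho'}2=\frac{D\cos\delta}{\cos\gamma}.$$

The function $\xi=\sqrt{\sigma-\hat g}$ is convex on $(0,3h]$. Indeed, it vanishes up to $\rho_1$. Beyond $\rho_1$, (4.1) gives $\xi=(\rho-\rho_1)\zeta$ with $\zeta=\sqrt{(1-p/\rho)/3}$. This is increasing, and

$$\frac{d^2\xi}{d\rho^2}=\frac{d\zeta}{d\rho}\left(\frac{2\rho_1}\rho-\frac{p(\rho-\rho_1)}{2\rho(\rho-p)}\right)>0.$$

Put $\Delta=2\hat g(\bar\rho)-G-G'$. Convexity gives $\Delta\ge(\xi(\rho)-\xi(\rho'))^2/2$. Moreover $\xi(\rho)^2+\xi(\rho')^2<2\sigma-h$. Consequently

$$0\le\Delta\le2\sigma-h<0.13,\qquad(G-G')^2\le4(2\sigma-h)\Delta\le0.51\,\Delta.$$

Let $U=2D\hat g(\bar\rho)/\bar\rho-h$. Then $h/\sqrt2-h\le U\le2\sigma-h$, so $2U^2\le h^2$. Multiplying $w-U$ by $\exp(-i\delta)$, we find

$$\begin{aligned}|w-U|^2&=(h\cos\delta-\Delta\cos\gamma)^2+\big((G-G')\sin\gamma+U\sin\delta\big)^2\\&\le h^2\cos^2\delta-\Delta(2h-\Delta)\cos^2\gamma+(G-G')^2+2U^2\sin^2\delta\\&\le h^2-0.63\,\Delta+0.51\,\Delta\ \le\ h^2.\end{aligned}$$

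Hence $w\cdot\nu-h\le U\nu_1$. Since $\operatorname{Re}w>0$ and $|w|>|w-U|$, we have $U>0$. Finally, $\bar\rho\ge\sqrt{D^2+y^2}$ and $\hat g(\rho)/\rho$ is decreasing, so $U\le U_D(y)$. This proves (4.9).

*Step 2: each horizontal line with $y\ne0$ meets $\Gamma$ at most once.* Suppose that $\tilde x,x\in\Gamma$ lie on such a line, with $\tilde x$ to the left. The segments $[c,x]$ and $[c',\tilde x]$ are the diagonals of a trapezoid, so they cross at an interior point $b$.

The angle $c\tilde xc'$ is obtuse, so $|b-c|>|\tilde x-c|>t$. Since $x$ is $t$-exposed, $b\in C$. In the same way $|b-c'|>|x-c'|>t'$, and since $\tilde x$ is $t'$-exposed, $b\in C'$. This contradicts disjointness.

By (4.9), Step 2 and the area formula for projection to the $y$-axis, the integral in the statement is at most $\int_{\mathbb R}U_D\,dy$. Now apply Prop. 4.2. $\square$

### 4.4. Estimate for a Partition.

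**Proposition 4.4 (Honeycomb Inequality).** *Every $T\in BV(\Omega;\mathbb R^2)$ with finitely many values satisfies*

$$M(T)+hL(T)\ge2h|\Omega|-\sigma|\partial\Omega|.$$

*Proof.* We use the density theorem of [3]. On a bounded Lipschitz domain, a BV map into a finite set is an $L^1$ limit of maps into the same set with polyhedral jump sets, such that the measures of the jump sets converge. So we may assume that $T$ is constant on each triangle of a triangulation of $\Omega$.

Merge triangles that share a side and have the same value. This gives disjoint cells, whose centers we take to be the values of $T$. Give a cell the plain weight if $H(\tau)\ge0$, and otherwise the marked weight from Prop. 4.1. Let $N$ be the number of marked cells.

The graph joining marked cells that share a side is simple and planar, so it has at most $3N$ edges. On all other interfaces the two weights sum to at most $\sigma+\tau=h$. Summing (4.2) and using Prop. 4.3, we obtain

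$$2\pi aN\le\sum_CH(\psi_C)\le hL(T)+3N\cdot\frac{2\pi a}3+\sigma|\partial\Omega|+M(T)-2h|\Omega|.$$

The terms containing $N$ cancel. $\square$

## 5. Extremal Images.

Our examples are linear color ramps in which each small pixel has its own perturbation. The convex model can remove all the perturbations. A palette constrained image pays for them whenever it copies a color to another pixel, and again at every interface.

**Proposition 5.1.** *Consider the channelwise models with $\beta_0=2/\pi$, or the maximum models with $\beta_0=1$. For every rectangle $\Omega$ and every $K'<K(\beta_0)$, there are $d$, $F$, $f$ and $\alpha$ such that $P_F>K'P_*$.*

*Proof.* Dilating the domain only rescales $\alpha$ and the energy. We may therefore work on $\Omega_\ell=\ell\Omega$ and let $\ell\to\infty$. Fix $\delta>0$ and put

$$\alpha=s_{\beta_0},\qquad r=\frac{h\alpha}2,\qquad\Lambda=2+2h\alpha+2\alpha r.$$

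By (2.5),

$$K(\beta_0)\Big(\frac1{\beta_0}+\alpha r\Big)=(2+h\alpha)+(2\alpha r+2r)=\Lambda. \tag{5.1}$$

*Step 1: the image.* Divide $\Omega_\ell$ into congruent rectangles $Q_1,\dots,Q_n$ of diameter at most $1/\ell$, with centers $x_i$. We choose a matrix $A$ and colors $f_i$ such that

$$\Phi(A)=\frac1{\beta_0}+\delta,\qquad\|f_i-Ax_i\|=r,\qquad\|f_i-f_j\|\ge|x_i-x_j|+2r\quad(i\ne j). \tag{5.2}$$

Let $m$ be large in terms of $\delta$.

- For the channelwise model use $m+n$ channels. The first $m$ rows of $A$ are $(\pi/2+\delta)e_{\pi k/m}/m$, and the others are zero. Obtain $f_i$ by adding $r$ to channel $m+i$ of $Ax_i$. The mean of $|\cos|$ is $2/\pi$, so $\|Ay\|_1\ge|y|$ for all $y$ when $m$ is large. This gives (5.2).
- For the maximum model use channels $(k,j)$ with $k\le m$ and $j\le n$. Row $(k,j)$ of $A$ is $(1+\delta)e_{2\pi k/m}$. Obtain $f_i$ from $Ax_i$ by adding $r$ in the channels $(k,i)$ and subtracting $r$ in all others. The channels $(k,i)$ give the last inequality of (5.2).

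Set $f=f_i$ on $Q_i$ and $F=\{f_1,\dots,f_n\}$. In both models $\|Ay\|\le\Phi(A)|y|$, so the competitor $u(x)=Ax$ gives

$$P_*\le\Big(\frac1{\beta_0}+\delta+\alpha r\Big)|\Omega_\ell|+O(\ell). \tag{5.3}$$

*Step 2: reduction to a partition.* We claim that

$$P_F\ge\Lambda|\Omega_\ell|-O(\ell^{3/2}). \tag{5.4}$$

It suffices to consider $v\in BV(\Omega_\ell;F)$ with $P(v)\le\Lambda|\Omega_\ell|$. All error terms below are uniform in such $v$. Put $T=x_i$ on $V_i=\{v=f_i\}$, and let

$$S=\int_{J_T}|T^+-T^-|\,ds,\qquad Z=\{v=f\}.$$

By (5.2),

$$P(v)\ge\alpha M(T)+2rL(T)+S+2\alpha r\big(|\Omega_\ell|-|Z|\big)-O(\ell). \tag{5.5}$$

In particular, $M(T)$ and $L(T)$ are $O(\ell^2)$.

*Step 3: the terms of (5.5).* Since $2r=h\alpha$, Prop. 4.4 gives

$$\alpha M(T)+2rL(T)\ge2h\alpha|\Omega_\ell|-O(\ell).$$

To bound $S$, test the measure $\operatorname{div}T$ with $\eta(x)=\min\{1,\ell^{-1/2}\operatorname{dist}(x,\partial\Omega_\ell)\}$. This yields

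$$S\ge-\int\nabla\eta\cdot T\,dx=2\int\eta\,dx+\int\nabla\eta\cdot(x-T)\,dx\ge2|\Omega_\ell|-O(\ell^{3/2}).$$

Finally, almost every horizontal line that meets $V_i$ in positive length crosses its reduced boundary in $\mathbb R^2$ at least twice. As $Q_i$ has width at most $1/\ell$, we get $|V_i\cap Q_i|\le\operatorname{Per}(V_i;\mathbb R^2)/(2\ell)$. Summing over $i$,

$$|Z|\le\frac{2L(T)+|\partial\Omega_\ell|}{2\ell}=O(\ell).$$

These three estimates prove (5.4). Compare (5.3) and (5.4) using (5.1), with $\delta$ small and then $\ell$ large. $\square$

**Theorem 5.2.** *Fix a rectangle $\Omega$, and let $d$, $F$, $f$ and $\alpha$ vary. The relaxation gap of the channelwise TV-L1 model is exactly*

$$1+\frac2\pi+\sqrt{\Big(1-\frac2\pi\Big)^2+\frac{8+6\ln3}{3\sqrt3\,\pi}}=2.6494\ldots.$$

*It has the same value when only palettes $F\subset\{0,1\}^d$ are allowed. The relaxation gap of the maximum model is exactly*

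$$2+\sqrt{\frac{4+3\ln3}{3\sqrt3}}=3.1849\ldots.$$

*Proof.* The two values are $K(2/\pi)$ and $K(1)$, so they follow from Props. 3.1 and 5.1. It remains to make the channels binary.

Take a channelwise instance and an image $u$ with $P_F>K'P(u)$. A small perturbation of the colors changes their mutual distances, and hence $P_F$, by a factor close to 1. It also changes $P(u)$ by a small amount. So we may assume that the colors are rational. After scaling and translating, $F\subset\{0,\dots,N\}^d$. Truncating each channel of $u$ to $[0,N]$ does not increase $P(u)$.

Replace each channel of $f$ by the indicators of its $N$ upper level sets. This is an $\ell^1$ isometry from $F$ into $\{0,1\}^{dN}$, so $P_F$ is unchanged. For $\gamma$ uniform in $(0,1)$, consider the image with channels $\mathbf 1_{\{u_k>j+\gamma\}}$, $0\le j<N$. By the coarea and layer-cake formulas, as in [7, 20], its expected energy for the new data is $P(u)$. The new convex optimum is therefore at most $P(u)$. $\square$

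## 6. Conclusions.

On rectangles, the exactness theorem for gray values [20] extends to color palettes as a constant-factor bound. For the channelwise and maximum models we found the best factor that is independent of the number of channels. The lower bounds concern the constrained optimum itself, so no rounding scheme can give a better guarantee relative to the convex optimum.

Three questions remain open here. For the Euclidean model, Prop. 3.1 gives the upper bound $K(1/\sqrt2)=2.7456\ldots$, but we have no matching example. We have not determined the gap for a fixed number of channels, such as $d=3$. Finally, our upper bound uses a fidelity term on all of $\Omega$, so it does not cover the inpainting model of [20].
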